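\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{mathpazo,amsmath,amssymb,amsthm,empheq,xcolor}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep,label={\rm(\roman*)}}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\fix}{\operatorname{Fix}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\mathbf e}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\menge}[2]{\big\{#1~\big|~#2\big\}}
\definecolor{myblue}{rgb}{.8,.8,1}
\newcommand*\mybluebox[1]{\colorbox{myblue}{\hspace{1em}#1\hspace{1em}}}
\allowdisplaybreaks

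\begin{document}

\title{The square-root threshold for the order of the factors\\
in compositions of firmly nonexpansive mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The minimal displacement vector of a composition of firmly nonexpansive
mappings does not depend on the order of the factors. An example of De~Pierro
shows that its attainment does.

We determine how far the influence of the order reaches. In every Hilbert space,
growth of the orbits like $n^a$ with $a>1/2$ is shared by all orders and by the
average of the factors. Below $\sqrt n$ nothing is shared: apart from cyclic
shifts and repetitions, each of the infinitely many compositions can be assigned
its own rate. At the threshold, two orders can differ by one logarithm and no
more. For projectors onto closed convex subsets of $\RR^3$, the family of cyclic
orders that admit a fixed point is completely arbitrary, and it is independent
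of the existence of a least squares solution.
\end{abstract}

\section{Introduction and Standing Assumptions}

Our setting is the following:
\begin{empheq}[box=\mybluebox]{equation}
\text{$(X,\scal{\cdot}{\cdot})$ is a real Hilbert space with norm $\norm{\cdot}$.}
\end{empheq}
Let $T\colon X\to X$ be nonexpansive. By a theorem of Pazy \cite{Pazy}, the set
$\overline{\ran}(\Id-T)$ is convex, and the \emph{minimal displacement vector}
satisfies
\begin{empheq}[box=\mybluebox]{equation}
\label{e:pazy}
(\forall x\in X)\quad
v_T:=P_{\overline{\ran}(\Id-T)}(0)=\lim_{n\to\infty}\tfrac1n(x-T^nx).
\end{empheq}
Convexity also gives $\norm{x-T^nx}\ge n\norm{v_T}$. The vector $v_T$ is
\emph{attained} if it lies in $\ran(\Id-T)$. When $v_T=0$, this means that $T$
has a fixed point or, equivalently \cite{BP}, that its orbits are bounded. The
failure of attainment is then measured by the \emph{growth function}
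\begin{empheq}[box=\mybluebox]{equation}
g_T(n):=1+\max_{k\le n}\norm{T^k0}.
\end{empheq}
We fix an integer $m\ge2$, put $I:=\{1,\dots,m\}$, and consider
\begin{empheq}[box=\mybluebox]{equation}
\text{firmly nonexpansive mappings $T_1,\dots,T_m$ on $X$.}
\end{empheq}
This means that, with $\kappa=1$, for all $i\in I$ and all $x,y$ in $X$,
\begin{equation}
\label{e:av}
\norm{T_ix-T_iy}^2+\kappa\norm{(\Id-T_i)x-(\Id-T_i)y}^2\le\norm{x-y}^2.
\end{equation}
A \emph{word} $w=(i_1,\dots,i_p)\in I^p$ defines the composition
$T_w:=T_{i_p}\cdots T_{i_1}$. We always extend $w$ to a $p$-periodic sequence
$(i_j)_{j\in\ZZ}$. A set of words is \emph{independent} if no member is a
repetition of a shorter word and no member is a cyclic shift of another. The
$(m-1)!$ cyclic orders of $I$, each represented once, form such a set.

Extending \cite{Bau03} and \cite{BMMW12}, Bauschke and Moursi \cite{BM18} proved
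that $\norm{v_{T_m\cdots T_1}}\le\sum_i\norm{v_{T_i}}$. They also showed that a
cyclic shift of the factors affects neither the vector nor its attainment
\cite[Propositions~2.5 and~2.6]{BM18}. Their later paper \cite{BM20} contains a
stronger statement about the vector:
\begin{quotation}
\noindent\emph{All rearrangements of a composition have the same minimal
displacement vector.}
\end{quotation}
The rates of asymptotic regularity found by Kohlenbach \cite{Koh} and Sipo\c{s}
\cite{Sip} are upper bounds in terms of the individual factors; they do not
compare one order with another. That the order matters at all is shown by
De~Pierro's example \cite{DeP} (see \cite[Example~2.7]{BM18}), in which one
cyclic order of three projectors has a fixed point and the other has none. One
cannot simply compare objective functions, because the cycles of three or more
projectors have no variational characterization \cite{BCC}.

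Thus linear growth of the orbits is independent of the order, while boundedness
is not. This leaves the whole range in between:
\emph{Which asymptotic properties of a composition survive when its factors are
rearranged, or replaced by their average?}

We show that the dividing line is $\sqrt n$. The simplest form of the answer is
this:
\begin{quotation}
\noindent\emph{Assign an exponent $a_w\in[0,1]$ to each cyclic order $w$. There
are firmly nonexpansive mappings with $g_{T_w}(n)\asymp n^{a_w}$ for all $w$ if
and only if the exponents are all equal or all at most $1/2$.}
\end{quotation}
Section~\ref{s:compare} proves the underlying comparison of orbits
(Theorem~\ref{t:compare}). It needs no attainment assumption, covers convex
combinations, and allows the order to change from one sweep to the next.
Section~\ref{s:plane} shows that rates below $\sqrt n$ can be prescribed for all
words at once (Theorem~\ref{t:free}), and classifies the possible rates of the
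form $n^a\log^bn$ (Theorem~\ref{t:class}). Section~\ref{s:proj} treats projectors
in $\RR^3$ (Theorem~\ref{t:proj}). In particular, the invariance of attainment
under cyclic shifts found in \cite{BM18} is the \emph{only} relation between the
$m!$ orders.

We write $f\asymp g$ if $f=O(g)$ and $g=O(f)$; other notation is as in
\cite{BC}. We shall use repeatedly that, for nonexpansive $R_1,\dots,R_n$ and
arbitrary points $x,z_0,\dots,z_n$,
\begin{equation}
\label{e:shadow}
\norm{R_n\cdots R_1x-z_n}\le\norm{x-z_0}+\sum_{j=1}^n\norm{R_jz_{j-1}-z_j}.
\end{equation}

\section{Comparing Orders}
\label{s:compare}

In this section the mappings $T_i$ need only be averaged, i.e., \eqref{e:av} may
hold with any $\kappa>0$.

A \emph{scheme} is an expression built from $T_1,\dots,T_m$ by finitely many
compositions and convex combinations with positive coefficients. Its
\emph{weight} in $\RR_+^m$ is defined recursively: $\pi(T_i)$ is the $i$th unit
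vector,
\[
\pi(R''R'):=\pi(R'')+\pi(R'),\qquad
\pi\Big(\sum_r\lambda_rR_r\Big):=\sum_r\lambda_r\pi(R_r).
\]
For instance, $(\frac1m\sum_iT_i)^m$ and all rearrangements of $T_m\cdots T_1$
have weight $(1,\dots,1)$. We first record the individual steps made when a
scheme is evaluated.

\begin{lem}
\label{l:stages}
For every scheme $T$ there is a finite family of indices $i_k\in I$, numbers
$\omega_k>0$ and mappings $Q_k\colon X\to X$ such that, with
$u_k:=(\Id-T_{i_k})Q_k$, the following hold:
\begin{enumerate}
\item $\pi_i(T)=\sum_{k\colon i_k=i}\omega_k$ and $\Id-T=\sum_k\omega_ku_k$.
\item Each $\Id-Q_k$ is a linear combination of the mappings $u_l$.
\item $\kappa\sum_k\omega_k\norm{u_kx-u_ky}^2\le\norm{x-y}^2-\norm{Tx-Ty}^2$
for all $x,y$ in $X$.
\end{enumerate}
\end{lem}
\begin{proof}
We use induction on the expression. For $T=T_i$, take the single triple
$(i,1,\Id)$. For $T=R''R'$, join the two families, replacing each $Q_k$ that
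belongs to $R''$ by $Q_kR'$. Then (i) and (iii) follow by addition, and (ii) from
$\Id-Q_kR'=(\Id-R')+(\Id-Q_k)R'$. For $T=\sum_r\lambda_rR_r$, join the families
and multiply the numbers $\omega_k$ of $R_r$ by $\lambda_r$. Here (iii) follows
from the convexity of $\norm{\cdot}^2$.
\end{proof}

Given $T$, we set
\begin{equation}
\Gamma(x):=\Big(\sum_k\omega_k\norm{u_kx}^2\Big)^{1/2}.
\end{equation}
Lemma~\ref{l:stages}(iii) and the triangle inequality give
\begin{equation}
\label{e:gamma}
\kappa\,|\Gamma(x)-\Gamma(y)|^2\le\norm{x-y}^2-\norm{Tx-Ty}^2.
\end{equation}
The point of the next estimate is that its error term does not involve $y$.

\begin{prop}
\label{p:cross}
Let $S$ and $T$ be schemes of the same weight. Then there is $c>0$ such that
\[
(\forall x\in X)(\forall y\in X)\quad
\norm{Sy-Tx}^2\le\norm{y-x}^2+c\,\Gamma(x)^2.
\]
\end{prop}
\begin{proof}
We begin with a quantitative form of the $3^*$ monotonicity of $\Id-T_i$; compare
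\cite{BH} and \cite[Proposition~2.1]{Sip}.

\textsc{Claim 1:} If $u=x'-T_ix'$, then for all $q,z$ in $X$,
\begin{equation}
\label{e:one}
\norm{T_iz-(q-u)}^2\le\norm{z-q}^2+\kappa^{-1}\norm{q-x'}^2.
\end{equation}
Put $d:=z-T_iz-u$. Then $T_iz-(q-u)=z-q-d$ and $T_iz-T_ix'=z-x'-d$. By
\eqref{e:av},
\begin{align*}
\norm{z-q-d}^2-\norm{z-q}^2
&=\norm{z-x'-d}^2-\norm{z-x'}^2+2\scal{d}{q-x'}\\
&\le-\kappa\norm{d}^2+2\scal{d}{q-x'}
\le\kappa^{-1}\norm{q-x'}^2.
\end{align*}

Now fix $x$. For each $i$ with $\pi_i(T)>0$ and each subexpression $R$ of $S$, set
\[
\bar u_i:=\frac1{\pi_i(T)}\sum_{k\colon i_k=i}\omega_k\,u_kx,
\qquad
\bar u(R):=\sum_i\pi_i(R)\bar u_i.
\]
Only such indices $i$ occur in $R$, since $\pi(S)=\pi(T)$. The norms of
$\bar u(R)$ and, by Lemma~\ref{l:stages}(ii), of $x-Q_kx$ are bounded by fixed
multiples of $\Gamma(x)$.

\textsc{Claim 2:} For each subexpression $R$ of $S$ there is $c_R$, independent
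of $x$, such that for all $q,z$ in $X$,
\[
\norm{Rz-(q-\bar u(R))}^2\le\norm{z-q}^2+c_R\big(\norm{q-x}+\Gamma(x)\big)^2.
\]
For $R=T_i$, apply \eqref{e:one} with $x'=Q_kx$ for each $k$ with $i_k=i$, and
average with the coefficients $\omega_k/\pi_i(T)$, using the convexity of
$\norm{\cdot}^2$. The same convexity shows that the claim passes to convex
combinations. For $R=R''R'$, apply the claim for $R''$ with $(z,q)$ replaced by
$(R'z,q-\bar u(R'))$, and then apply the claim for $R'$.

\textsc{Conclusion:} By Lemma~\ref{l:stages}(i), $\bar u(S)=x-Tx$. Take
$(R,z,q)=(S,y,x)$ in \textsc{Claim~2}.
\end{proof}

The function $\Gamma$ need not be bounded along an orbit, because large
individual steps may nearly cancel. We control it by the orbit itself, through a
dyadic summation of the kind used in Marchaud's inequality \cite{Mar}. This gives
the first main result.

\begin{thm}
\label{t:compare}
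Let $T$ be a scheme, let $\mathcal S$ be a finite set of schemes with the same
weight as $T$, and let $x\in X$. Set
\[
\rho(k):=\sqrt{\norm{x-T^kx}^2-k^2\norm{v_T}^2},
\qquad
U(n):=1+\sum_{j\ge0,\;2^j<n}2^{-j/2}\rho(2^j).
\]
Then there is $c>0$ such that, for all $y\in X$, all $n\ge1$ and all
$S_1,\dots,S_n$ in $\mathcal S$,
\begin{equation}
\label{e:compare}
\norm{S_n\cdots S_1y-T^nx}^2\le\norm{y-x}^2+c\,n\,U(n)^2.
\end{equation}
\end{thm}
\begin{proof}
Put $x_l:=T^lx$, $\gamma_l:=\Gamma(x_l)$ and $N_k:=(\sum_{l<k}\gamma_l^2)^{1/2}$.
By Proposition~\ref{p:cross}, applied $n$ times, it suffices to show that
$N_n=O(\sqrt n\,U(n))$. From \eqref{e:gamma} and
$\norm{x_{l+k}-x_l}\ge k\norm{v_T}$ we get
\[
\kappa\sum_{l\ge0}|\gamma_{l+k}-\gamma_l|^2
\le\sum_{l\ge0}\big(\norm{x_{l+k}-x_l}^2-\norm{x_{l+k+1}-x_{l+1}}^2\big)
\le\rho(k)^2.
\]
Comparing the vectors $(\gamma_0,\dots,\gamma_{2k-1})$ and
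$(\gamma_0,\dots,\gamma_{k-1},\gamma_0,\dots,\gamma_{k-1})$ in $\RR^{2k}$, we
obtain $N_{2k}\le\sqrt2\,N_k+\kappa^{-1/2}\rho(k)$. Hence
\[
2^{-J/2}N_{2^J}\le\gamma_0+\kappa^{-1/2}\sum_{j<J}2^{-j/2}\rho(2^j).
\]
Let $J\ge0$ be minimal with $2^J\ge n$. Then $N_n\le N_{2^J}$ and $2^J<2n$, and
$j<J$ is equivalent to $2^j<n$.
\end{proof}

By \eqref{e:pazy}, $\rho(k)=o(k)$, so $U(n)=o(\sqrt n)$. Dividing
\eqref{e:compare} by $n^2$, we recover the known invariance of the vector.

\begin{cor}
{\rm (See \cite[Theorems~4.1 and~5.1]{BM20}.)}
Schemes of the same weight have the same minimal displacement vector.
\end{cor}

The theorem also controls the remainder in \eqref{e:pazy}.

\begin{cor}
\label{c:second}
Let $S$ and $T$ be schemes of the same weight, let $v:=v_S=v_T$, and let
$x\in X$. Set $E_T(n):=\norm{x-T^nx}-n\norm v$, and define $E_S$ likewise.
\begin{enumerate}
\item If $v_T$ is attained, then $\norm{S^nx+nv}=O(\sqrt n)$.
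\item If $v=0$ and $a>1/2$, then $E_T(n)=O(n^a)\Leftrightarrow E_S(n)=O(n^a)$.
\item If $v\ne0$ and $a>0$, then $E_T(n)=O(n^a)\Leftrightarrow E_S(n)=O(n^a)$.
\end{enumerate}
\end{cor}
\begin{proof}
(i): Let $x'-Tx'=v$. Each $T^kx'-T^{k+1}x'$ has norm at most $\norm v$ and
therefore equals $v$. Apply Theorem~\ref{t:compare} at $x'$, where $\rho\equiv0$.

(ii): If $E_T(n)=O(n^a)$, then $U(n)=O(n^{a-1/2})$ because $\rho=E_T$. Now use
\eqref{e:compare} with $y=x$. The converse follows by symmetry.

(iii): We may assume that $a<1$. If $E_T(n)=O(n^a)$, then
$\rho(k)^2=E_T(k)(E_T(k)+2k\norm v)=O(k^{1+a})$, so $U(n)^2=O(n^a)$. Take
$y=S^nx$ in \eqref{e:compare}. Since $\norm{S^nx-x}\ge n\norm v$,
\[
\norm{S^{2n}x-T^nx}\le\norm{S^nx-x}+\frac{c\,U(n)^2}{2\norm v}.
\]
Consequently $E_S(2n)\le E_S(n)+E_T(n)+O(n^a)$, and so $E_S(2^j)=O(2^{ja})$. As
$E_S$ is subadditive, the binary expansion of $n$ yields $E_S(n)=O(n^a)$. The
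converse again follows by symmetry.
\end{proof}

\section{Prescribing Orbits}
\label{s:plane}

We turn to the converse. As in \cite{GL}, the mappings are first defined along
the desired orbits and then extended. We use Minty's theorem \cite{Minty} in this
form: if $M\subseteq X\times X$ is monotone, then there is a firmly nonexpansive
$T\colon X\to X$ with $T(z+u)=z$ for all $(z,u)\in M$, namely the resolvent of a
maximally monotone extension of $M$.

For a word $w$, set
\begin{equation}
y_j^w:=\sum_{l\ge0}\frac{i_{j-l}}{(m+2)^{l+1}}\in\left]0,1\right[,
\qquad Y_w:=\menge{y_j^w}{j\in\ZZ}.
\end{equation}
Then $y^w_{j-1}=(m+2)y^w_j-i_j$. The digits $0$ and $m+1$ do not occur, so these
expansions are unique. Hence the finite sets $Y_w$ are pairwise disjoint when $w$
ranges over an independent set.

\begin{lem}
\label{l:plane}
Let $W$ be an independent set of words, and let
$V\colon\left[2,\infty\right[\to\RR$ be continuously differentiable. For
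$w\in W$, let $L_w\ge2$ and $\phi_w\colon\left[L_w,\infty\right[\to\RR_+$ satisfy
\begin{align}
\phi_w(s)-\phi_w(t)&\ge(m^2+1)\int_s^t(V')^2
&&\text{if $L_w\le s\le t$,}\label{e:H1}\\
t\phi_w(t)&\le\tfrac12\dist(Y_w,Y_{w'})^2\,V(t)^2
&&\text{if $w'\in W\smallsetminus\{w\}$, $t\ge\max\{L_w,L_{w'}\}$.}\label{e:H2}
\end{align}
Then there are firmly nonexpansive $T_1,\dots,T_m$ on $\RR^2$ such that, for all
$w\in W$, $j\in\ZZ$ and $t\ge L_w$,
\begin{equation}
\label{e:step}
T_{i_j}\big(t-\phi_w(t),V(t)y^w_{j-1}\big)=\big(t,V(t)y^w_j\big).
\end{equation}
\end{lem}
\begin{proof}
Fix $i\in I$. It suffices to show that the pairs
\[
\Big(\big(t,V(t)y\big),\big(-\phi_w(t),V(t)((m+1)y-i)\big)\Big),
\qquad w\in W,\; t\ge L_w,\; y\in Y_w,
\]
form a monotone set. Take two of them, with parameters $(w,t,y)$ and $(w',s,y')$,
where $s\le t$. Put $\Delta:=V(t)-V(s)$ and $Z:=V(t)y-V(s)y'$. The inner product
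in question is
\[
\Theta:=(t-s)\big(\phi_{w'}(s)-\phi_w(t)\big)+(m+1)Z^2-iZ\Delta.
\]
By \eqref{e:H1} and Cauchy--Schwarz,
$(t-s)(\phi_{w'}(s)-\phi_{w'}(t))\ge(m^2+1)\Delta^2$. Moreover,
$(m+1)Z^2-iZ\Delta\ge Z^2-m^2\Delta^2$ and $V(t)(y-y')=Z-\Delta y'$. Therefore
\begin{align*}
\Theta&\ge(t-s)\big(\phi_{w'}(t)-\phi_w(t)\big)+Z^2+\Delta^2\\
&\ge(t-s)\big(\phi_{w'}(t)-\phi_w(t)\big)+\tfrac12V(t)^2(y-y')^2.
\end{align*}
If $w=w'$, the first term vanishes. Otherwise it is at least $-t\phi_w(t)$, and
\eqref{e:H2} gives $\Theta\ge0$.
\end{proof}

We apply the lemma as follows. Let $V$ be nondecreasing and positive, let $w$
have length $p$, and let $G_w$ be nondecreasing and concave for large arguments.
If $G_w$ is unbounded, define $\phi_w$ for large arguments by
\begin{equation}
\label{e:phi}
\phi_w(G_w(s)):=G_w(s)-G_w(s-1/p).
\end{equation}
By concavity, $\phi_w$ is nonincreasing. Put $t_j:=G_w(j/p)$ and
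$z_j:=(t_j,V(t_j)y^w_j)$. For large $j$, \eqref{e:step} gives
$\norm{T_{i_j}z_{j-1}-z_j}\le V(t_j)-V(t_{j-1})$. So \eqref{e:shadow} yields
\begin{equation}
\label{e:orbit}
(\forall x\in\RR^2)\quad T_w^nx=(G_w(n),0)+O\big(V(G_w(n))\big).
\end{equation}
Bounded functions $G_w$ will occur only with $V\equiv1$. For them we set
$\phi_w:=0$, and then $T_w$ has a fixed point by \eqref{e:step}.

Call $G\colon\RR_+\to\RR_+$ a \emph{rate} if it is nondecreasing and concave. Our
second main result says that there is complete freedom below the threshold.

\begin{thm}
\label{t:free}
Let $W$ be any independent set of words, finite or not. For each $w\in W$, let
$G_w$ be a rate with $G_w(s)=o(\sqrt s)$. Then there are firmly nonexpansive
$T_1,\dots,T_m$ on $\RR^2$ such that
\[
(\forall w\in W)(\forall x\in\RR^2)\quad T_w^nx=(G_w(n),0)+O(1).
\]
\end{thm}
\begin{proof}
Take $V\equiv1$, so that \eqref{e:H1} holds. If $G_w$ is unbounded and
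$t=G_w(s)$, concavity gives
\begin{equation}
\label{e:tphi}
t\phi_w(t)\le G_w(s)^2/s.
\end{equation}
Thus $t\phi_w(t)\to0$ for every $w\in W$. Enumerate $W$. Choose the numbers $L_w$
successively so large that, for $t\ge L_w$ and each of the finitely many earlier
words $w'$, both $t\phi_w(t)$ and $t\phi_{w'}(t)$ are at most
$\frac12\dist(Y_w,Y_{w'})^2$. Then \eqref{e:H2} holds, and Lemma~\ref{l:plane}
applies.
\end{proof}

Combining the two directions, we obtain a classification. Pairs $(a,b)$ are
ordered lexicographically.

\begin{thm}
\label{t:class}
Let $W$ be a nonempty independent set of words whose compositions all have the
same weight, for instance the cyclic orders of $I$. For $w\in W$, let
$(0,0)\le(a_w,b_w)\le(1,0)$. There exist a Hilbert space and firmly nonexpansive
$T_1,\dots,T_m$ on it with
\[
(\forall w\in W)\quad g_{T_w}(n)\asymp n^{a_w}\log^{b_w}n
\]
if and only if one of the following holds:
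\begin{enumerate}
\item All pairs $(a_w,b_w)$ are equal.
\item $(a_w,b_w)\le(\frac12,0)$ for all $w$.
\item $a_w=\frac12$ and $|b_w-b_{w'}|\le1$ for all $w,w'$.
\end{enumerate}
In that case the space can be taken to be $\RR^2$.
\end{thm}
\begin{proof}
The words have a common length $p$, so $W$ is finite. Let $(a,b)$ be the largest
of the pairs.

\textsc{Necessity:} Let $S$ be a composition with the pair $(a,b)$, let $w\in W$,
and apply Theorem~\ref{t:compare} with $T=T_w$ and $x=y=0$. Since $\rho\le g_T$,
\[
g_S(n)\le g_T(n)+O\Big(\sqrt n+\sqrt n\sum_{2^j<n}2^{-j/2}g_T(2^j)\Big).
\]
The right-hand side is
\[
\begin{cases}
O(n^{a_w}\log^{b_w}n),&\text{if $a_w>\frac12$;}\\
O(\sqrt n\,\log^{b_w+1}n),&\text{if $a_w=\frac12$ and $b_w>-1$;}\\
O(\sqrt n\,\log\log n),&\text{otherwise.}
\end{cases}
\]
If $a>\frac12$, only the first case is possible, and $(a_w,b_w)=(a,b)$. This is
(i). If $a=\frac12$ and $b>0$, only the second case is possible, and
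$b\le b_w+1$. This is (iii). In the remaining case (ii) holds.

\textsc{Sufficiency:} Set $G_w(s):=\lambda_ws^{a_w}\log^{b_w}s$ with constants
$\lambda_w>0$. This function is nondecreasing and concave for large $s$.

In case (i), apply Lemma~\ref{l:plane} to the single word $(1)$, with $V\equiv1$
and the function $s^a\log^bs$. Condition \eqref{e:H2} is void. Then replace every
$T_i$ by $T_1$.

In cases (ii) and (iii) we have $sG_w'(s)/G_w(s)\to a_w\le\frac12$, so
\eqref{e:tphi} holds for large $s$ whenever $G_w$ is unbounded. In case (ii),
take $V\equiv1$. Then $t\phi_w(t)\le\lambda_w^2$ for large $t$, so the lemma
applies if all $\lambda_w$ are small and all $L_w$ are large.

It remains to treat (iii) with $b>0$. Take $V(t):=\log^bt$. For $t=G_w(s)$ and
$s\to\infty$, we have $\log t\sim\frac12\log s$, and \eqref{e:phi} gives
\[
-\phi_w'(t)=\frac{G_w'(s-1/p)-G_w'(s)}{G_w'(s)}\sim\frac1{2ps}.
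\]
Hence there is a constant $K$, independent of $\lambda_w$, such that for large
$s$,
\[
\frac{V'(t)^2}{-\phi_w'(t)}\le K\lambda_w^{-2}(\log s)^{2(b-1-b_w)},
\qquad
\frac{t\phi_w(t)}{V(t)^2}\le K\lambda_w^2(\log s)^{2(b_w-b)}.
\]
If $b_w=b$, the first quotient tends to $0$, and we make the second small by
choosing $\lambda_w$ small. If $b-1\le b_w<b$, the second quotient tends to $0$,
and we make the first small by choosing $\lambda_w$ large. So \eqref{e:H1} and
\eqref{e:H2} hold when the $L_w$ are large. The error in \eqref{e:orbit} is
$O(\log^bn)=o(G_w(n))$, which completes the proof.
\end{proof}

The results of Section~\ref{s:compare} are therefore sharp already for three
mappings in the plane. One order may have a fixed point while the other escapes
like $\sqrt n$. One order may escape like $\sqrt n$ and the other like
$\sqrt n\log n$, so the sum defining $U$ cannot be replaced by its largest term.

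\section{Projectors}
\label{s:proj}

From here on $m\ge3$, and
\begin{empheq}[box=\mybluebox]{equation}
(\forall i\in I)\quad T_i=P_{C_i},\;\text{ with $C_i$ nonempty, closed and convex.}
\end{empheq}
We write $P_w$ for $T_w$. Since projectors are idempotent, it is enough to
consider \emph{reduced} words, i.e., those with $i_j\ne i_{j-1}$ for all
$j\in\ZZ$. A \emph{least squares solution} is a minimizer of $\sum_id_{C_i}^2$
or, equivalently, a fixed point of $\frac1m\sum_iP_{C_i}$.

Taking $q=0$ and $x'=P_{C_i}0$ in \eqref{e:one} gives
$\norm{P_{C_i}z}^2\le\norm z^2+d_{C_i}(0)^2$. Hence $g_{P_w}(n)=O(\sqrt n)$, in
accordance with Bauschke's theorem \cite{Bau03} that $v_{P_w}=0$. Projectors thus
never exceed the threshold. Our last main result shows how much freedom they have
below it.

\begin{thm}
\label{t:proj}
Let $W$ be any independent set of reduced words. For each $w\in W$, let $G_w$ be
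a rate such that
\begin{equation}
\label{e:l2}
\sum_{n\ge0}\big(G_w(n+1)-G_w(n)\big)^2<\infty.
\end{equation}
Then there are nonempty closed convex subsets $C_1,\dots,C_m$ of $\RR^3$ such
that, for all $w\in W$:
\begin{enumerate}
\item If $G_w$ is bounded, then $P_w$ has a fixed point.
\item If $G_w$ is unbounded, then $P_w^nx/G_w(n)\to\be:=(0,0,1)$ for every
$x\in\RR^3$.
\end{enumerate}
Moreover, one can prescribe whether or not a least squares solution exists.
\end{thm}

Condition \eqref{e:l2} admits $n^a$ for every $0\le a<1/2$, as well as rates
asymptotic to $\sqrt n/\log n$. We do not claim that it is necessary.

The sets will be vertical cylinders over disks, from which we remove one thin
sliver for each word that is to escape. We first place the disks so that
different words use different boundary points. The coding resembles that of
periodic billiard trajectories between convex obstacles \cite{Ikawa}. In this
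section the symbols $y_j^w$ denote points of the plane.

\begin{lem}
\label{l:disks}
There are closed unit disks $D_1,\dots,D_m$ in $\RR^2$ with the following
properties:
\begin{enumerate}
\item For $i\ne k$, $\dist(D_i,D_k)\ge7$ and $P_{D_i}$ is $\frac18$-Lipschitz on
$D_k$.
\item The function $\sum_id_{D_i}^2$ has a unique minimizer $\bar y$.
\item Each $w\in W$, of length $p$, has a unique $p$-periodic sequence
$(y^w_j)_{j\in\ZZ}$ with $y^w_j=P_{D_{i_j}}y^w_{j-1}$. The points $y^w_j$, for
$w\in W$ and $0\le j<p$, are pairwise distinct and differ from all points
$P_{D_i}\bar y$.
\end{enumerate}
\end{lem}
\begin{proof}
Choose distinct points $\hat o_1,\dots,\hat o_m$ on the unit circle such that no
two are antipodal, their mutual distances are distinct, and their barycentre
$\hat o_0$ lies on no line through two of them. Since $m\ge3$, a generic choice
will do. For $0\le i\le m$, let $D_i$ be the unit disk with centre
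$o_i:=R\hat o_i$, where $R$ is large. In particular, let the centres be at least
$9$ apart.

Then (i) holds, also for $k=0$, because $D_k$ lies outside the open disk of
radius $8$ about $o_i$. The mapping $\frac1m\sum_iP_{D_i}$ takes its values in
$D_0$ and is a contraction there, which gives (ii). Banach's fixed point theorem
likewise gives the sequences in (iii).

Let $\nu_{ik}$ be the unit vector pointing from $\hat o_i$ to $\hat o_k$. As
$R\to\infty$, we have $P_{D_i}y-o_i\to\nu_{ik}$ uniformly for $y\in D_k$. For
large $R$ and fixed $i\in I$, the arcs $P_{D_i}(D_k)$, where $0\le k\le m$ and
$k\ne i$, are therefore pairwise disjoint. So $y_j:=y^w_j$ differs from all
$P_{D_i}\bar y$, and it determines the letters $i_j$ and $i_{j-1}$.

We show that $y_j$ also determines $y_{j-1}$. Consider the unit vectors
$n_j:=y_j-o_{i_j}$. As $y_{j-1}-o_{i_j}$ is parallel to $n_j$, the number
\[
\det(n_j,n_{j-1})=\det(n_j,o_{i_j}-o_{i_{j-1}})
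\]
is determined by $y_j$. By the law of sines,
$|\det(\nu_{ik},\nu_{kl})|=\frac12\norm{\hat o_i-\hat o_l}$ for $i\ne k\ne l$ in
$I$. For fixed $i$, these values are less than $1$ and are distinct for distinct
$l$. Thus, for large $R$, the number $|\det(n_j,n_{j-1})|$ determines $i_{j-2}$,
and $\scal{n_j}{n_{j-1}}$ has the sign of
$\scal{\nu_{i_ji_{j-1}}}{\nu_{i_{j-1}i_{j-2}}}\ne0$. This determines $n_{j-1}$,
and hence $y_{j-1}$.

By induction, $y_j$ determines $i_j,i_{j-1},i_{j-2},\dots$. Since $W$ is
independent, it determines $w$ and $j$ modulo $p$.
\end{proof}

Write points of $\RR^3$ as $(y,t)$, with \emph{planar part} $y\in\RR^2$ and
\emph{height} $t$. Put $Z_i:=D_i\times\RR$. Let $y^*$ be a boundary point of
$D_i$, with outer unit normal $\nu$. A \emph{cut at $y^*$} is a closed convex set
\begin{equation}
\label{e:cut}
H=\menge{(y,t)}{\scal{y-y^*}{\nu}+h(t)\le0},
\end{equation}
where $h\colon\RR\to\left]0,\infty\right[$ is convex and decreases to $0$. It
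plays the role of the hyperbola in De~Pierro's example. A cut misses the line
$\{y^*\}\times\RR$ and satisfies $H+\RR_+\be=H$, and its vertical translates are
again cuts. Moreover,
\begin{equation}
\label{e:compact}
K\subseteq D_i\smallsetminus\{y^*\}\text{ compact}
\quad\Rightarrow\quad
(\exists t\in\RR)\;\;K\times\left[t,\infty\right[\subseteq H.
\end{equation}
One cut suffices to produce the prescribed rate for one word.

\begin{lem}
\label{l:single}
Let $w\in W$ have length $p$, and let $G_w$ be unbounded. There are a cut $H$ at
$y^w_0$ and points $z_j\in Z_{i_j}$, $\hat z_j\in\RR^3$, defined for all large
$j$, such that:
\begin{enumerate}
\item $z_j=P_H\hat z_j$ if $p$ divides $j$, and $z_j=P_{Z_{i_j}}\hat z_j$
otherwise.
\item The planar part of $z_j$ is $y^w_j+o(1)$, and its height is
$G_w(\lfloor j/p\rfloor)+O(1)$.
\item $\sum_{j\le pn}\norm{\hat z_j-z_{j-1}}=o(G_w(n))$.
\end{enumerate}
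\end{lem}
\begin{proof}
The numbers $\delta_n:=G_w(n+1)-G_w(n)$ are positive and nonincreasing. Set
$\eps_0:=\delta_0$ and $\eps_{n+1}:=\frac12(\eps_n+\delta_{n+1})$. Then
$\eps_n\ge\delta_n$ and $\frac12\eps_n\le\eps_{n+1}\le\eps_n$. The differences
$\eps_{n+1}-\delta_{n+1}=\eps_n-\eps_{n+1}$ are summable. Hence $(\eps_n)$ is
square summable, and $t_n:=\sum_{k<n}\eps_k=G_w(n)+O(1)$.

Let $y^*:=y^w_0$, let $\nu$ be the outer unit normal of $D_{i_0}$ at $y^*$, and
let $\tau$ be a unit vector orthogonal to $\nu$. The mapping
$Q:=P_{D_{i_{p-1}}}\cdots P_{D_{i_1}}$ is $\frac18$-Lipschitz on $D_{i_0}$, and
$Qy^*=y^*+\ell\nu$ with $\ell\ge7$. Put
\[
\eta_n:=\frac1\ell\sum_{k\ge n}\eps_k^2,
\qquad\text{so that}\quad\eta_{n+1}\ge\tfrac14\eta_n.
\]
Let $h$ be the function with $h(t_n)=\eta_n$ that is affine on
$\left]-\infty,t_1\right]$ and on each $[t_n,t_{n+1}]$. Its slope on
$[t_n,t_{n+1}]$ is $-\eps_n/\ell$. So $h$ is convex and decreases to $0$, and
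\eqref{e:cut} defines a cut $H$.

Choose $n_0$ with $\eta_{n_0}\le1$. For $n\ge n_0$, define
\[
q_n:=y^*+\xi_n\tau-\eta_n\nu,\qquad
\xi_{n_0}:=0,\qquad \xi_{n+1}:=\scal{Qq_n-y^*}{\tau}.
\]
We claim that $|\xi_n|\le\eta_n$. If this holds for $n$, then
$\xi_n^2+(1-\eta_n)^2\le1$, so $q_n\in D_{i_0}$ and
\[
|\xi_{n+1}|\le\norm{Qq_n-Qy^*}\le\tfrac{\sqrt2}8\eta_n\le\eta_{n+1}.
\]
The claim follows by induction. Thus $q_n\in D_{i_0}$ and $q_n\to y^*$, and
$Qq_n-q_{n+1}=\ell_n\nu$ with $0<\ell_n\to\ell$. For $0\le k<p$, set
\[
z_{pn+k}:=\big(P_{D_{i_k}}\cdots P_{D_{i_1}}q_n,\;t_n\big),
\qquad
\hat z_{p(n+1)}:=\big(Qq_n,\;t_{n+1}-\ell_n\eps_n/\ell\big),
\]
and let $\hat z_j:=z_{j-1}$ if $p$ does not divide $j$. The difference
$\hat z_{p(n+1)}-z_{p(n+1)}=\ell_n(\nu,-\eps_n/\ell)$ is normal to $H$ at its
boundary point $z_{p(n+1)}$, because $-\eps_n/\ell\in\partial h(t_{n+1})$. This
gives (i). Property (ii) is clear. Finally,
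$\norm{\hat z_{p(n+1)}-z_{p(n+1)-1}}=\eps_n|1-\ell_n/\ell|=o(\eps_n)$, which
gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:proj}]
We use two standard facts about nonempty closed convex sets (see
\cite[Chapter~29]{BC}). First, if $P_Cx\in C'\subseteq C$, then $P_{C'}x=P_Cx$.
Second, the projectors onto an increasing sequence of sets converge pointwise to
the projector onto the closure of the union, and those onto a decreasing sequence
converge pointwise to the projector onto the intersection, if it is nonempty.

Start with $C_i^0:=Z_i$. If there is to be no least squares solution, replace
$C_1^0$ by its intersection with a cut at $P_{D_1}\bar y$. Enumerate $W$ as
$w_1,w_2,\dots$.

\textsc{Claim 1:} There are sets $C_i^k\subseteq C_i^{k-1}$ and, for each
$w\in W$, sequences $(z^w_j)$, $(\hat z^w_j)$ and an index $J_w$ such that:
\begin{enumerate}[label=(\alph*)]
\item Stage $k$ adds at most one cut. It is a cut at $y_0^{w_k}$, imposed on the
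set whose index $i$ satisfies $y_0^{w_k}\in D_i$. It contains $K_k\times\RR_+$,
where $K_k$ consists of $P_{D_i}\bar y$ and the closed disk of radius $1-1/k$
concentric with $D_i$.
\item If $G_w$ is unbounded, the sequences satisfy
Lemma~\ref{l:single}(ii)\&(iii). Otherwise $z_j^w=(y_j^w,t)$ for a fixed $t$, and
$\hat z_j^w=z_{j-1}^w$.
\item For $w\in\{w_1,\dots,w_k\}$, the errors
$\norm{P_{C^k_{i_j}}\hat z^w_j-z^w_j}$, $j\ge J_w$, vanish with finitely many
exceptions and have sum less than $1$.
\end{enumerate}

Suppose that the stages before $k$ are complete, and put $w:=w_k$. If $G_w$ is
bounded, we add no cut. By Lemma~\ref{l:disks}(iii) and \eqref{e:compact}, there
is a height $t$ with $(y^w_j,t)\in C^{k-1}_{i_j}$ for all $j$. With this $t$, all
errors of $w$ vanish.

Let $G_w$ be unbounded. Take $H$ from Lemma~\ref{l:single}, let $i$ be the last
letter of $w$, and set $C^k_i:=C^{k-1}_i\cap(H-L\be)$ with $L$ large. The other
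sets are unchanged. Property (a) holds for large $L$ by \eqref{e:compact}.

Consider an earlier word $w'$ and those of its points $z_j^{w'}$ that lie in
$Z_i$. Their heights are bounded below. By (b) and Lemma~\ref{l:disks}(iii), all
but finitely many have their planar parts in a fixed compact subset of
$D_i\smallsetminus\{y^w_0\}$. So, outside a finite set of indices that does not
depend on $L$, the errors of $w'$ remain zero for all large $L$. As
$L\to\infty$, the sets $C^k_i$ increase to
$C_i^{k-1}\smallsetminus(\{y^w_0\}\times\RR)$. This set is dense in $C_i^{k-1}$,
which has nonempty interior. The finitely many remaining errors therefore
converge to their previous values. We fix $L$ so large that (c) persists for all
earlier words.

Translate the sequences of Lemma~\ref{l:single} by $-L\be$ and call them
$(z^w_j)$, $(\hat z^w_j)$. The heights of the $z_j^w$ tend to infinity. Their
planar parts eventually stay away from the base points of all earlier cuts, and
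also from $y_0^w$ when the length of $w$ does not divide $j$. When it does divide
$j$, we have $z_j^w\in H-L\be$ by construction. So \eqref{e:compact} gives
$z^w_j\in C^k_{i_j}$ for all $j$ from some index $J_w$ on. By
Lemma~\ref{l:single}(i), the corresponding errors vanish. This proves
\textsc{Claim~1}.

Set $C_i:=\bigcap_kC^k_i$. Then $C_i+\RR_+\be=C_i$. By (a) and
\eqref{e:compact}, every interior point of $D_i$ is the planar part of a point of
$C_i$. The same is true of $P_{D_i}\bar y$, unless $i=1$ and the initial cut was
made. In particular, $C_i\ne\varnothing$.

\textsc{Claim 2:} A least squares solution exists if and only if the initial cut
was not made.\\
We have $d_{C_i}(y,t)\ge d_{D_i}(y)$, with equality exactly when
$(P_{D_i}y,t)\in C_i$. Also $d_{C_i}(y,t)\to d_{D_i}(y)$ as $t\to\infty$. By
Lemma~\ref{l:disks}(ii), $\sum_id_{C_i}^2$ attains its infimum if and only if
there is $t$ with $(P_{D_i}\bar y,t)\in C_i$ for all $i$. The claim follows.

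\textsc{Conclusion:} Let $w\in W$ have length $p$. By (c) and Fatou's lemma,
\[
\sum_{j\ge J_w}\norm{P_{C_{i_j}}\hat z_j^w-z_j^w}\le1.
\]
Hence \eqref{e:shadow} gives, for every $x\in\RR^3$,
\[
\norm{P_w^nx-z^w_{pn}}\le O(1)+\sum_{J_w<j\le pn}\norm{\hat z^w_j-z^w_{j-1}}.
\]
If $G_w$ is bounded, then (b) shows that the orbit is bounded, so $P_w$ has a
fixed point. Otherwise (b) gives $P^n_wx=G_w(n)\be+o(G_w(n))$.
\end{proof}

Taking $G_w(s)=1$ or $G_w(s)=s^{1/4}$, we obtain the converse of
\cite[Proposition~2.6]{BM18}.

\begin{cor}
\label{c:attain}
Let $W$ be an independent set of reduced words and let $W_0$ be any subset of
$W$. There are nonempty closed convex subsets $C_1,\dots,C_m$ of $\RR^3$, with or
without a least squares solution as desired, such that
\[
(\forall w\in W)\quad v_{P_w}\in\ran(\Id-P_w)\;\Leftrightarrow\;w\in W_0.
\]
In particular, a set of permutations of $I$ is the set of orders in which some
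$m$ firmly nonexpansive mappings attain their minimal displacement vector if and
only if it is closed under cyclic shifts.
\end{cor}

For example, three convex sets in $\RR^3$ may have no least squares solution
although every finite composition of their projectors has a fixed point. They may
also have a least squares solution although no composition involving two
different sets has a fixed point.

The reduced words $(1,2,1,2,\dots,1,2,3)$ form an infinite independent set, so
Corollary~\ref{c:attain} yields uncountably many patterns of attainment. We end
by showing that the dimension cannot be lowered.

\begin{prop}
For fixed $m$, only finitely many sets $\menge{w}{\fix P_w\ne\varnothing}$ arise
from closed convex subsets $C_1,\dots,C_m$ of $\RR^2$.
\end{prop}
\begin{proof}
It suffices to consider the words whose set of letters is a fixed $J\subseteq I$.

Suppose that some orbit $x_n:=P_w^nx_0$ is unbounded. By \eqref{e:gamma},
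\[
|\Gamma(x_n)-\Gamma(x_0)|^2\le\norm{x_n-x_0}^2-\norm{x_{n+1}-x_1}^2
\le4\norm{x_1-x_0}\,\norm{x_n-x_0}.
\]
Lemma~\ref{l:stages}(ii) gives $d_{C_i}(x_n)=O(\Gamma(x_n))$ for $i\in J$. Along
a subsequence with $\norm{x_n}\to\infty$, every cluster point of
$x_n/\norm{x_n}$ is therefore a recession direction of all $C_i$, $i\in J$. So if
there is no common recession direction, all the words under consideration have
fixed points.

Now let $e$ be a common recession direction, and let the interval $F_i$ be the
orthogonal projection of $C_i$ onto the line $e^\perp$. Since
$\scal{x-P_{C_i}x}{e}\le0$ for all $x$, the steps of a periodic sequence
$x_j=P_{C_{i_j}}x_{j-1}$ are all orthogonal to $e$. Such a sequence thus projects
to a sequence of the same period with
\[
y_j=P_{\overline{F_{i_j}}}\,y_{j-1}\in F_{i_j}.
\]
Conversely, any periodic sequence $(y_j)$ of this kind lifts to $x_j:=y_j+te$ for
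large $t$. Its existence is unaffected by increasing homeomorphisms of the line.
It therefore depends only on the order of the endpoints of the intervals $F_i$,
on which endpoints are finite, and on which belong to their intervals. There are
finitely many possibilities for these data.
\end{proof}

\end{document}
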